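# ODM with SGD: A Short Proof of the Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Set-up

At each step a fresh covariate $X\sim\mathcal P_X$ arrives, an action $A\in\{0,1\}$ is taken, and a reward $Y\sim\mathcal P_{Y|X,A}$ is received. A model $\mu(A,X;\beta)$, $\beta\in\mathbb R^d$, for the mean reward is fitted with a loss $\ell(\beta;O)$, where $O=(X,A,Y)$. The $\varepsilon$-greedy rule based on a parameter $b$ takes action 1 with probability

$$\pi(x;b,\varepsilon)=(1-\varepsilon)I\{\mu(1,x;b)>\mu(0,x;b)\}+\frac{\varepsilon}{2}.\tag{1.1}$$

Chen [1] combines this rule with inverse probability weighted (IPW) gradient steps.

> **Algorithm 1: Averaged IPW-SGD with $\varepsilon$-greedy actions**
>
> **Input:** deterministic $\alpha_t>0$ and $\varepsilon_t\in(0,1]$, with $\varepsilon_0=1$ and $\hat\beta_0=\bar\beta_0=0$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Receive $X_t$ and set $p_t=\pi(X_t;\bar\beta_{t-1},\varepsilon_{t-1})$.
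> 2. Draw $A_t\sim\text{Bernoulli}(p_t)$, receive $Y_t$, and set $O_t=(X_t,A_t,Y_t)$.
> 3. Form $g_t=\Big[\dfrac{A_t}{2p_t}+\dfrac{1-A_t}{2(1-p_t)}\Big]\nabla\ell(\hat\beta_{t-1};O_t)$.
> 4. Set $\hat\beta_t=\hat\beta_{t-1}-\alpha_tg_t$ and $\bar\beta_t=t^{-1}\sum_{s=1}^t\hat\beta_s$.
>
> **end**

Write $\mathbb E^r$ for expectation when $A$ is a fair coin independent of $X$. Let $\beta^*$ minimize $L(\beta)=\mathbb E^r\ell(\beta;O)$. As in [1], we assume throughout that $\nabla L(\beta)=\mathbb E^r\nabla\ell(\beta;O)$. Put $\varepsilon_\infty=\lim_t\varepsilon_t$ and

$$\pi^*(x)=\pi(x;\beta^*,\varepsilon_\infty),\qquad \Sigma_a(X)=\mathbb E^r\big[\nabla\ell(\beta^*;O)\nabla\ell(\beta^*;O)^\top\mid X,A=a\big].$$

Under assumptions B1–B5 below, with $H=\nabla^2L(\beta^*)$, we prove that

$$\sqrt t(\bar\beta_t-\beta^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}),\qquad S=\frac14\,\mathbb E\left[\frac{\Sigma_1(X)}{\pi^*(X)}+\frac{\Sigma_0(X)}{1-\pi^*(X)}\right].\tag{1.2}$$

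In [1], the matrix $\Sigma=\frac12\mathbb E[\Sigma_0(X)+\Sigma_1(X)]$ stands in place of $S$. **That statement is false in general** (Example 1), because its covariance calculation does not square the IPW weights. The two matrices agree when $\varepsilon_\infty=1$. The corrected formula (1.2) is due to Chen, Lu and Song [2, Theorem 3.1], who also allow $L$ to be merely convex. The Corollary below covers that case.

Both [1] and [2] appeal to Theorem 2 of Polyak and Juditsky [3]. Its proof uses almost sure convergence, a stopping argument, estimates for products of matrices, and the martingale central limit theorem. Summation by parts is a known substitute for the matrix products; see Pelletier [4], Bach and Moulines [5], and recently An and Huo [6]. It still leaves a martingale as the leading term, whose conditional covariances and Lindeberg condition must be checked.

Here the leading term is an i.i.d. sum. The single estimate (1.7), obtained by dominated convergence, disposes of the adaptive sampling, and the ordinary central limit theorem finishes the proof. None of the four tools from [3] is needed for the Theorem, nor is any moment above the second.

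The other ingredients also have precedents. Step 1 is a form of Chung's lemma [7], and freezing the noise at $\beta^*$ goes back to [3]. Comparison with the limiting policy is used by Chang et al. [8], who work with the total variation distance between policies and obtain a Bahadur representation. The contribution of this note is the short, self-contained route.

**B1.** *$L$ is continuously differentiable, and for some $\lambda>0$, $\Delta^\top\nabla L(\beta^*+\Delta)\ge\lambda\|\Delta\|^2$ for all $\Delta$.*

**B2.** *$H=\nabla^2L(\beta^*)$ exists and is positive definite.*

**B3.** *$\mathbb E^r\|\nabla\ell(\beta^*;O)\|^2<\infty$, and $\mathbb E^r\|\nabla\ell(\beta;O)-\nabla\ell(\beta^*;O)\|^2\le C_2\|\beta-\beta^*\|^2$ for all $\beta$.*

**B4.** *The remainder $\tau(\Delta)=\nabla L(\beta^*+\Delta)-H\Delta$ satisfies $\|\tau(\Delta)\|\le\rho(\|\Delta\|^2)$ for a concave nondecreasing $\rho:[0,\infty)\to[0,\infty)$, and*

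$$\alpha_t\downarrow0,\qquad \delta_t:=\alpha_t^{-1}-\alpha_{t-1}^{-1}\to0,\qquad \sqrt t\,\rho(\alpha_t)\to0.$$

**B5.** *$\varepsilon_t\to\varepsilon_\infty>0$, and for almost every $x$, $\pi(x;b,\varepsilon)\to\pi^*(x)$ as $(b,\varepsilon)\to(\beta^*,\varepsilon_\infty)$.*

B1–B3 follow from assumptions A1, A3 and A4 of [1]. B4 and B5 supply conditions on the learning rate and the policy, which [1] leaves unstated. Section 1.1 shows that neither can simply be deleted, and that every loss satisfying B1–B3 has learning rates satisfying B4.

B3 gives $\|\tau(\Delta)\|\le C\|\Delta\|$ everywhere, so in the first two cases below only small $\Delta$ needs checking.

- If the Hessian is Lipschitz at $\beta^*$, take $\rho(u)=Cu$. Then B4 holds for $\alpha_t=\alpha t^{-\gamma}$ with $\frac12<\gamma<1$, as in [2].
- If $\tau(\Delta)=O(\|\Delta\|^{1+\kappa})$ with $0<\kappa\le1$, as in [3], take $\rho(u)=Cu^{(1+\kappa)/2}$. Then B4 holds for every nonincreasing sequence with $\delta_t\to0$ and $\sum_t\alpha_t^{(1+\kappa)/2}t^{-1/2}<\infty$, since monotone summable terms are $o(1/t)$.
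- The second part of B5 holds if $\mu$ is continuous in $\beta$ and the tie $\mu(1,X;\beta^*)=\mu(0,X;\beta^*)$ has probability zero. It also holds whenever $\varepsilon_\infty=1$.

To prove (1.2), run the algorithm and the limiting policy on the same random inputs. Let $(X_t,Y_t^0,Y_t^1,U_t)$ be i.i.d., where $Y_t^a$ has the reward distribution given $X_t$ and action $a$, and $U_t$ is uniform on $(0,1)$ and independent of the rest. Let $\mathcal F_t$ be their natural filtration. Taking $A_t=I\{U_t\le p_t\}$ and $Y_t=Y_t^{A_t}$ realizes Algorithm 1. With $O_t^a=(X_t,a,Y_t^a)$, define

$$G_t(\beta,p)=\frac{I\{U_t\le p\}}{2p}\nabla\ell(\beta;O_t^1)+\frac{I\{U_t>p\}}{2(1-p)}\nabla\ell(\beta;O_t^0),\qquad Z_t=G_t(\beta^*,\pi^*(X_t)).$$

Then $g_t=G_t(\hat\beta_{t-1},p_t)$, and the $Z_t$ are i.i.d. Integrating out $U_t$ gives

$$\mathbb E(g_t\mid\mathcal F_{t-1})=\nabla L(\hat\beta_{t-1}),\qquad \mathbb EZ_t=0,\qquad \mathbb EZ_tZ_t^\top=S.\tag{1.3}$$

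Write $\Delta_t=\hat\beta_t-\beta^*$. All weights are at most $1/\underline\varepsilon$, where $\underline\varepsilon=\inf_t\varepsilon_t>0$. So B3 gives a constant $K$ with

$$\begin{aligned}
\mathbb E(\|g_t-G_t(\beta^*,p_t)\|^2\mid\mathcal F_{t-1})&\le K\|\Delta_{t-1}\|^2,\\
\mathbb E(\|g_t\|^2\mid\mathcal F_{t-1})&\le K(1+\|\Delta_{t-1}\|^2).
\end{aligned}\tag{1.4}$$

Below, $C\ge1$ denotes a constant that may change from line to line.

**Step 1: The iterates approach $\beta^*$.** Expanding $\|\Delta_{t-1}-\alpha_tg_t\|^2$ gives

$$\mathbb E(\|\Delta_t\|^2\mid\mathcal F_{t-1})\le\|\Delta_{t-1}\|^2-2\alpha_t\Delta_{t-1}^\top\nabla L(\hat\beta_{t-1})+K\alpha_t^2(1+\|\Delta_{t-1}\|^2).\tag{1.5}$$

By B1, $u_t=\mathbb E\|\Delta_t\|^2/\alpha_t$ is finite, and for large $t$,

$$\begin{aligned}
u_t&\le u_{t-1}-\alpha_{t-1}(2\lambda-\delta_t-K\alpha_t)u_{t-1}+K\alpha_t\\
&\le(1-\lambda\alpha_{t-1})u_{t-1}+K\alpha_{t-1}\le\max(u_{t-1},K/\lambda).
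\end{aligned}$$

Hence $u_t$ is bounded, and

$$\mathbb E\|\Delta_t\|^2\le C\alpha_t,\qquad \mathbb E\|\bar\beta_t-\beta^*\|\le\frac Ct\sum_{s=1}^t\sqrt{\alpha_s}\to0.\tag{1.6}$$

**Step 2: The gradients approach the i.i.d. sequence.** For $\varepsilon\in[\underline\varepsilon,1]$, let

$$h(b,\varepsilon)=\mathbb E\|G_1(\beta^*,\pi(X_1;b,\varepsilon))-Z_1\|^2.$$

The integrand is at most the integrable variable $C\sum_a\|\nabla\ell(\beta^*;O_1^a)\|^2$. It tends to zero almost surely as $(b,\varepsilon)\to(\beta^*,\varepsilon_\infty)$, by B5 and because $U_1\ne\pi^*(X_1)$ almost surely. So $h$ is bounded and tends to zero at $(\beta^*,\varepsilon_\infty)$. The inputs at time $t$ are independent of $\bar\beta_{t-1}$, so (1.4) and (1.6) give

$$\mathbb E\|g_t-Z_t\|^2\le2K\,\mathbb E\|\Delta_{t-1}\|^2+2\,\mathbb Eh(\bar\beta_{t-1},\varepsilon_{t-1})\to0.\tag{1.7}$$

**Step 3: Sum the gradients.** Let $\eta_t=g_t-Z_t-\nabla L(\hat\beta_{t-1})$. Summing the identity $H\Delta_s+Z_{s+1}=g_{s+1}-\tau(\Delta_s)-\eta_{s+1}$ yields

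$$tH(\bar\beta_t-\beta^*)+\sum_{s=1}^tZ_{s+1}=\sum_{s=1}^tg_{s+1}-\sum_{s=1}^t\tau(\Delta_s)-\sum_{s=1}^t\eta_{s+1}.\tag{1.8}$$

Each sum on the right has expected norm $o(\sqrt t)$.

- Since $g_{s+1}=(\Delta_s-\Delta_{s+1})/\alpha_{s+1}$,
$$\sum_{s=1}^tg_{s+1}=\frac{\Delta_1}{\alpha_1}-\frac{\Delta_{t+1}}{\alpha_{t+1}}+\sum_{s=1}^t\delta_{s+1}\Delta_s.$$
The ratio $\alpha_s/\alpha_{s+1}=1+\alpha_s\delta_{s+1}$ is bounded, so $0\le\delta_{s+1}\sqrt{\alpha_s}\le C(\alpha_{s+1}^{-1/2}-\alpha_s^{-1/2})$. By (1.6), the expected norm is at most $C\alpha_{t+1}^{-1/2}$. This is $o(\sqrt t)$ because $\delta_t\to0$.

- By Jensen's inequality and concavity, $\mathbb E\|\tau(\Delta_s)\|\le\rho(C\alpha_s)\le C\rho(\alpha_s)=o(s^{-1/2})$.

- By (1.3), $\eta_s$ is $g_s-Z_s$ minus its conditional mean given $\mathcal F_{s-1}$. The $\eta_s$ are therefore orthogonal, and (1.7) gives
$$\mathbb E\Big\|\sum_{s=1}^t\eta_{s+1}\Big\|^2\le\sum_{s=1}^t\mathbb E\|g_{s+1}-Z_{s+1}\|^2=o(t).$$

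Multiply (1.8) by $H^{-1}/\sqrt t$. Shifting the index in the sum of the $Z_s$ changes that sum only by $Z_{t+1}-Z_1$. The central limit theorem for i.i.d. vectors now completes the proof of the following result.

**Theorem.** *Under B1–B5,*

$$\sqrt t(\bar\beta_t-\beta^*)+H^{-1}\frac1{\sqrt t}\sum_{s=1}^tZ_s\longrightarrow0\quad\text{in }L^1.\tag{1.9}$$

*In particular, $\sqrt t(\bar\beta_t-\beta^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1})$.*

Under the same assumptions, the plug-in estimator $\hat S_t=t^{-1}\sum_{s=1}^tg_sg_s^\top$ is consistent for $S$. Indeed, (1.7) and Cauchy–Schwarz give $\mathbb E\|g_sg_s^\top-Z_sZ_s^\top\|\to0$, and the law of large numbers applies to $Z_sZ_s^\top$.

The convex setting of [2] follows by changing the loss far from $\beta^*$. In place of B1, suppose that $L$ is continuously differentiable and convex with unique minimizer $\beta^*$, and that $\sum_t\alpha_t^2<\infty$. Then $\Delta^\top\nabla L(\beta^*+\Delta)>0$ for $\Delta\ne0$. By (1.5),

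$$N_t=(1+\|\Delta_t\|^2)\Big/\prod_{s=1}^t(1+K\alpha_s^2)$$

is a nonnegative supermartingale. The maximal inequality $P(\sup_tN_t\ge c)\le\mathbb EN_0/c$ gives $P(\sup_t\|\Delta_t\|>M)\le C/M^2$, with $C$ independent of $M$.

Add $\frac12(\|\beta-\beta^*\|-M)_+^2$ to $\ell$, and call the new expected loss $L_M$. The added gradient at $\beta^*+\Delta$ is $(1-M/\|\Delta\|)_+\Delta$. It vanishes for $\|\Delta\|\le M$ and has norm at most $\min(\|\Delta\|,\|\Delta\|^2/M)$. Thus:

- $\beta^*$, $H$ and $Z_t$ are unchanged, and B2, B3 and B5 still hold.
- B4 holds with $\rho(u)+u/M$, because a monotone square-summable sequence has $\sqrt t\,\alpha_t\to0$.
- B1 holds. The ratio $\Delta^\top\nabla L_M(\beta^*+\Delta)/\|\Delta\|^2$ is positive and continuous for $\Delta\neq0$, has positive lower limit at $0$ by B2, and is at least $\frac12$ for $\|\Delta\|\ge2M$.

The Theorem therefore applies to the modified algorithm. On the same inputs, it coincides with the original one outside an event of probability at most $C/M^2$. Letting $t\to\infty$ and then $M\to\infty$ proves the following.

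**Corollary.** *Suppose that B2–B5 hold, $\sum_t\alpha_t^2<\infty$, and $L$ is continuously differentiable and convex with a unique minimizer. Then (1.9) holds in probability, and (1.2) holds.*

**Example 1: Linear model**

Let $\mu(A,X;\beta)=\phi^\top\beta$ for a feature vector $\phi=\phi(A,X)$, and let $\ell=\frac12(Y-\mu)^2$. Suppose that $Y$ and $\phi$ have finite fourth moments under $\mathbb E^r$ and that $H=\mathbb E^r\phi\phi^\top\succ0$. Then B1–B3 hold and $\tau=0$. Under B5, the Theorem applies to $\alpha_t=\alpha t^{-\gamma}$ for every $0<\gamma<1$.

In particular, take $\phi=(1-A,A)^\top$ and $Y\mid A=a\sim\mathcal N(\theta_a,1)$ with $\theta_1>\theta_0$. Let $\varepsilon_t=\varepsilon\in(0,1)$ for $t\ge1$. All assumptions of [1] hold, and $H=\Sigma=\frac12I_2$. The covariance asserted in [1] is $2I_2$, whereas the true one is

$$H^{-1}SH^{-1}=\operatorname{diag}\Big(\frac2\varepsilon,\frac2{2-\varepsilon}\Big).$$

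**Example 2: Logistic model**

Let $Y$ be binary with $P(Y=1\mid A,X)=\mu(A,X;\beta_0)$, where $\mu=(1+e^{-\phi^\top\beta})^{-1}$. The negative log-likelihood has gradient $(\mu-Y)\phi$. Suppose that $\mathbb E^r\|\phi\|^4<\infty$ and $\mathbb E^r\phi\phi^\top\succ0$. Then B3 holds, $\beta^*=\beta_0$, and the Hessian $\mathbb E^r[\mu(1-\mu)\phi\phi^\top]$ is Lipschitz and positive definite. B1 fails because $\nabla L$ is bounded. Under B5, the Corollary still gives (1.2) for $\alpha_t=\alpha t^{-\gamma}$ with $\frac12<\gamma<1$.

### 1.1 Role of B4 and B5

The proofs above do not depend on this subsection.

**Ties can invalidate (1.2).** In the two-armed case of Example 1, take $\theta_0=\theta_1$. Then $\pi^*=\varepsilon/2$, so (1.2) would give unequal variances to the two coordinates.

Given $\mathcal F_{t-1}$ and $A_t$, the difference of the coordinates of $\bar\beta_t$ is a nonconstant affine function of the Gaussian variable $Y_t$. So the coordinates almost surely differ for every $t\ge1$, and the tie-breaking rule in (1.1) has no effect. The initial state and first action are symmetric between the arms. Hence the law of $\bar\beta_t$ is invariant under swapping its coordinates, and (1.2) is false. A condition on ties is therefore also needed in [2, Theorem 3.1].

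**Learning rates satisfying B4 always exist.** By B2 and B3, for each integer $k\ge1$ there is $K_k\ge0$ with $\|\tau(\Delta)\|\le\|\Delta\|/k+K_k\|\Delta\|^2$ for all $\Delta$. The function $\rho(u)=\inf_k(\sqrt u/k+K_ku)$ is concave and nondecreasing, bounds $\tau$ as required, and is $o(\sqrt u)$ at zero.

Choose $1\ge\delta_t\downarrow0$ so slowly that $t\delta_t\to\infty$ and $\sqrt t\,\rho(1/t)=o(\delta_t)$. Set $\alpha_t^{-1}=\delta_1+\dots+\delta_t\ge t\delta_t$. Then $\alpha_t\downarrow0$, and concavity gives $\rho(\alpha_t)\le\rho(1/t)/\delta_t=o(t^{-1/2})$. So the Theorem excludes no loss allowed in [1].

**A continuous Hessian does not suffice for a prescribed power rate.** A related obstruction for tail-averaged SGD appears in [9, Section 2.2]. Fix $\frac12<\gamma<1$ and $1<q<1/\gamma$. Take $d=1$, $\mu=\beta$, $\varepsilon_t=1$ and $\alpha_t=t^{-\gamma}/3$. Let $Y$ be a fair sign independent of $(X,A)$, and set

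$$\ell(\beta;O)=\tfrac12(Y-\beta)^2+\int_0^\beta\tau(v)\,dv,\qquad \tau(v)=\tfrac12\int_0^{|v|}\min(u,1)^{q-1}\,du.$$

Then $\beta^*=0$, $H=1$, and $L''$ is continuous with values in $[\frac12,\frac32]$. Assumptions A1–A4 of [1] hold, as does B5.

The recursion is $\Delta_t=(1-\alpha_tc_t)\Delta_{t-1}+\alpha_tY_t$, where $c_t\in[\frac12,\frac32]$ is $\mathcal F_{t-1}$-measurable. Step 1 did not use $\rho$, so (1.6) holds, and

$$\mathbb E\Delta_t^2\ge(1-3\alpha_t)\mathbb E\Delta_{t-1}^2+\alpha_t^2,\qquad \mathbb E\Delta_t^4\le(1-\alpha_t/2)\mathbb E\Delta_{t-1}^4+C\alpha_t^3.$$

The first inequality gives $\mathbb E\Delta_t^2\ge\alpha_t/3$ by induction. Dividing the second by $\alpha_t^2$ and arguing as in Step 1 gives $\mathbb E\Delta_t^4\le C\alpha_t^2$. Hölder's inequality then gives $\mathbb E|\Delta_t|\ge\sqrt{\alpha_t}/C$.

The function $\tau$ is even and convex, and $0\le\tau(v)\le|v|^q/(2q)$, with equality on the right for $|v|\le1$. Consequently, the mean and the $L^2$ norm of $T_t=\sum_{s=1}^t\tau(\Delta_s)$ are both of exact order $t^{1-\gamma q/2}$, which grows faster than $\sqrt t$. By the Paley–Zygmund inequality,

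$$P\big(T_t\ge\tfrac12\mathbb ET_t\big)\ge\frac{(\mathbb ET_t)^2}{4\,\mathbb ET_t^2}\ge\frac1C.$$

The other three sums in (1.8) are $O_p(\sqrt t)$, since their bounds did not use $\rho$. Hence $\sqrt t(\bar\beta_t-\beta^*)$ is not even tight.
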